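# Epistemic irrelevance and uncomputability: the case of imprecise Markov trees with added separation judgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imprecise Markov tree can be updated in linear time, but it lacks some separation properties of Bayesian nets, and this causes dilation. A natural remedy is to impose missing properties as further judgements of epistemic irrelevance, and to use the most conservative model that satisfies them. We determine what this remedy can produce. We exhibit one tree with fourteen nodes, and seven judgements that hold in every Bayesian net on it, for which the updated models are, subject to two non-degeneracy conditions, exactly the lower semicomputable coherent lower previsions. It is undecidable whether the judgements remove dilation, and no algorithm approximates updated lower probabilities within any fixed error below $1/2$. This holds for fixed finite state spaces and strictly positive rational local models. Outside trees, two judgements generate every lower semicomputable coherent lower prevision, and consistency is undecidable for three variables and a single conditional judgement.

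## 1. Introduction

In Walley's theory of imprecise probability [15], a subject states bounds on expectations, together with structural judgements. Inference consists in finding the most conservative model that respects both, called their *natural extension*. The basic structural judgement is *epistemic irrelevance*: learning the value of one variable leaves the belief model for another unchanged.

De Cooman, Hermans, Antonucci and Zaffalon [7] showed that this programme works very well when the judgements are those of a Markov condition on a directed tree. They constructed the most conservative joint model and gave a linear-time updating algorithm. They also found that separation can fail against the direction of the arrows. An observation that a Bayesian net would ignore may then widen a probability interval, a phenomenon called *dilation* [13]. Their paper ends by proposing, as one possible cure, that further irrelevance statements be added to the model.

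The question of how to compute with such statements is older. Cozman [4] defined the natural extension of a credal net for an arbitrary list of irrelevance statements. He recommended taking them from the separations in the graph, since these are always consistent. He also identified the difficulty: a backward statement equates two credal sets, neither of which is given in advance. De Campos and Cozman [3] developed multilinear programs for epistemic independence among events and for certain judgements among variables. For the forward Markov condition on any directed acyclic graph, inference is an exponentially large linear program [4, 6]. It is NP-hard on polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general [10].

All of this suggests that on a finite space, further judgements can at worst make inference expensive. We show that they can make it algorithmically impossible. A natural extension can always be approached from below by a computable sequence, and we prove that this is essentially the only restriction on what it can be.

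Stochastic independence behaves differently. Its implication problem is undecidable [8], but only because the state spaces are unbounded. On given finite spaces, it is described by polynomial equations, which Tarski's algorithm handles [14]. Our negative results hold on fixed finite spaces.

Section 2 sets up the problem. Section 3 is a digression on equations between convex sets, which we translate into a tree in Section 4. That section contains our main result, Theorem 6. Section 5 draws the consequences for dilation, and Section 6 treats judgements that do not come from a tree. The proofs are in the Appendix.

## 2. Credal trees with additional judgements

### 2.1 Basic notions and notation

Consider finitely many variables $X_s$, $s\in T$, each with finitely many values. For $S\subseteq T$, we write $X_S$ for the corresponding tuple and $x_S$ for one of its values. A *gamble* is a real-valued map.

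A *credal set* $K$ is a non-empty closed convex set of mass functions. Taking lower envelopes of expectations identifies credal sets with coherent lower previsions $\underline P$. We write $\overline P(f)=-\underline P(-f)$.

We only condition on events $A$ with $p(A)>0$ for all $p\in K$. Coherence then determines the conditional model uniquely:
$$K(X_O\mid A)=\{p(X_O\mid A):p\in K\},\qquad \underline P(f\mid A)=\min_{p\in K}p(f\mid A).$$
Here $p(f\mid A)$ denotes conditional expectation. The set $\{p(f\mid A):p\in K\}$ is compact and convex, also for vector-valued $f$, since conditioning a mixture gives a mixture of the conditionals.

For disjoint $I,O,C\subseteq T$, the *judgement* $(X_I\to X_O\mid X_C)$ states that $X_I$ is epistemically irrelevant to $X_O$ given $X_C$. A credal set $K$ satisfies it if
$$K(X_O\mid x_I,x_C)=K(X_O\mid x_C)\quad\text{for all }x_I,x_C. \tag{1}$$

**Lemma 1.** *For (1) to hold, it suffices that $K(X_O\mid x_I,x_C)\subseteq K(X_O\mid x_C)$ for all $x_I,x_C$.*

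### 2.2 The most conservative model

An *assessment* consists of a rational polytope $K_0$ of mass functions and a finite list of judgements, such that all conditioning events in the judgements have positive probability throughout $K_0$. A *model* is a credal set $K\subseteq K_0$ that satisfies the judgements. The assessment is *consistent* if it has a model.

One can try to find a model by repeated tightening, in the spirit of an algorithm of Walley's discussed in [3]. Let $K_{n+1}$ consist of those $p\in K_n$ for which
$$p(X_O\mid x_I,x_C)\in K_n(X_O\mid x_C) \tag{2}$$
for every judgement and all $x_I,x_C$.

We call a coherent lower prevision $\underline P$ on a finite set *lower semicomputable* if the set of rational gambles $f$ with $\underline P(f)>0$ is computably enumerable.

**Proposition 2.** *An assessment is consistent if and only if no $K_n$ is empty. In that case $K_\infty=\bigcap_nK_n$ is its largest model. For every tuple $X_O$ and every event $A$ that has positive probability throughout $K_0$, the lower prevision of $K_\infty(X_O\mid A)$ is lower semicomputable.*

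We call $K_\infty$ the *natural extension* of the assessment.

### 2.3 Trees

Now let $T$ be a rooted directed tree. We write $m(s)$ for the mother of $s$, and ${\downarrow}S$ for the set $S$ together with all its descendants. Each node $s$ carries a *local credal set* for every value of $X_{m(s)}$, and the root carries a single one. **Throughout, local credal sets are rational polytopes of strictly positive mass functions.**

Let $K_0$ consist of all $p$ for which every $p(X_s\mid x_{T\setminus{\downarrow}s})$ lies in the local set belonging to $x_{m(s)}$. After clearing denominators, these are linear constraints. By the chain rule, all elements of $K_0$ are strictly positive.

The Markov condition of [7] is the following list of judgements.

**CI.** For every node $s$ and every non-empty set $S$ of its children,
$$(X_{T\setminus(\{s\}\cup{\downarrow}S)}\to X_{{\downarrow}S}\mid X_s).$$

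Any credal set that respects the local models and satisfies CI lies in $K_0$. So the natural extension for CI alone is the joint model of [7].

We call $(X_I\to X_O\mid X_C)$ a *separation judgement* if every undirected path from $I$ to $O$ meets $C$. Suppose we add some of these to CI. Every Bayesian net with parameters in the local sets is then a model by itself. The natural extension therefore exists, contains the strong extension (the convex hull of these Bayesian nets), and reproduces the local models exactly.

## 3. Linear equations between convex sets

A judgement says that two images of one unknown convex set coincide. We first study such equations in a purely linear setting. For $\Gamma\subseteq\mathbb Q^d$, let
$$\Gamma^\circ=\{y\in\mathbb R^d: g\cdot y\le1\text{ for all }g\in\Gamma\}.$$

**Proposition 3.** *Let $d,R\ge1$ be integers and let $\Gamma\subseteq\mathbb Q^d$ be computably enumerable. One can construct a space $E=\mathbb R^N$, with $d$ of its coordinates collected in a map $y$ and another called $\rho$, and rational linear maps $\alpha_i,\alpha_i':E\to E_i$, such that the system*
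$$\alpha_i(Z)=\alpha_i'(Z),\qquad i=1,\dots,4, \tag{3}$$
*in the unknown set $Z\subseteq E$ has the following properties.*

- **L1.** *If $Z$ is a convex solution and $\rho\le1$ on $Z$, then $y(Z)\subseteq\Gamma^\circ$.*
- **L2.** *Suppose $\|g\|_1\le R$ for all $g\in\Gamma$. For every non-empty compact convex $D\subseteq\Gamma^\circ\cap[-1,1]^d$, there is a compact convex solution $Z\subseteq[-R,1]^N$ with $y(Z)=D$. It contains $0$ if $D$ does.*
- **L3.** *For a uniformly computably enumerable family $\Gamma_e$, $e\in\mathbb N$, the maps can be computed from $e$, and the spaces $E$ and $E_i$ do not depend on $e$.*

The idea is that (3) can express invariance under three linear maps. Two of them search through the tuples of natural numbers. The third moves $\rho$ slightly towards $g\cdot y$ if the current tuple certifies that $g\in\Gamma$, and restarts the search. Repetition drives $\rho$ to $g\cdot y$, so the single bound $\rho\le1$ enforces all the constraints of $\Gamma^\circ$.

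Two ingredients are borrowed. Evaluating Diophantine polynomials by matrix products is a standard device for weighted automata [12]. Amplification by restarting is used for probabilistic automata by Condon and Lipton [2], following Freivalds, and for matrix products by Blondel and Tsitsiklis [1]. Massar [9] has recently applied results of this kind to the consistency of generalised probabilistic theories. In those settings, processes of unbounded length are part of the problem. Here they must be generated by a fixed list of equalities.

From now on, let $\alpha_0=\alpha_0'$ be the identity on $E$. Define linear maps on $E\times E$ by
$$\beta_i(z,z')=\alpha_iz+\alpha_i'z'\quad(i=0,\dots,4),\qquad \kappa_1(z,z')=z',\qquad \kappa_2(z,z')=z.$$

## 4. Constructing a universal tree

### 4.1 The graph and the judgements

Let $T^*$ be the following tree, with all arrows pointing down.

```
                  U
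   ┌─────┬─────┬──┴───────┬────────────┐
   Y     F₁    F₂     B₀, …, B₄        X₁
                                       │
                                       X₂
                                       │
                                       X₃
                                     ┌─┴─┐
                                     G₁  G₂
```

To CI we add seven separation judgements.

- **J1.** $(G_a\to F_a\mid X_1)$ for $a=1,2$.
- **J2.** $(X_3\to B_i\mid X_1,X_2)$ for $i=0,\dots,4$.

The target is $Y$, and the evidence is the single observation $X_2=1$.

### 4.2 Local uncertainty models

Fix $d$, $R$ and $\Gamma$ as in Proposition 3. Let $Y$ take values in $\{0,\dots,d\}$, choose a rational mass function $q$ for it, and put
$$\eta(y)=q+\Bigl(-\sum_jy_j,\;y_1,\dots,y_d\Bigr).$$
Let $\Pi\subseteq[-1,1]^d$ be a rational polytope, with $0$ in its interior, on which $\eta$ is strictly positive. Let $\Pi_E$ consist of all $z\in E$ with $y(z)\in\Pi$ and all other coordinates in $[-R,1]$.

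We attach a vector to each state of the root. The next lemma arranges that a bound on likelihood ratios imposes the constraint $\rho\le1$, while leaving all the points we need available.

**Lemma 4.** *One can construct a finite set $\mathcal U$, a strictly positive rational mass function $\pi$ on it, a rational map $\varphi:\mathcal U\to E\times E$ and a rational $\Lambda>1$ with the following properties, where*
$$h(\ell)=\frac{\sum_u\pi(u)\ell(u)\varphi(u)}{\sum_u\pi(u)\ell(u)}\qquad\text{for }\ell\in[1,\Lambda]^{\mathcal U}.$$

- **R1.** *$\sum_u\pi(u)\varphi(u)=0$, and $\eta(y(\beta_0\varphi(u)))$ is strictly positive for all $u$.*
- **R2.** *$\rho(\beta_0h(\ell))\le1$ for all $\ell$.*
- **R3.** *For every $z\in\Pi_E$, both $(z,0)$ and $(0,z)$ are of the form $h(\ell)$.*

*The size of $\mathcal U$ depends only on the number of vertices of $\Pi_E$.*

A child of $U$ *reads* a rational linear map $\beta:E\times E\to\mathbb R^n$ if it has $n+1$ states and precise local model $\iota(\beta\varphi(u))$. Here
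$$\iota(x)=\tfrac1{n+1}(1,\dots,1)+\epsilon\Bigl(-\sum_jx_j,\;x_1,\dots,x_n\Bigr), \tag{4}$$
with a rational $\epsilon>0$ small enough to make these mass functions strictly positive. The map $\iota$ is affine and injective.

The local models are as follows.

- $U$ has mass function $\pi$.
- Given $u$, $Y$ has mass function $\eta(y(\beta_0\varphi(u)))$.
- $F_a$ reads $\kappa_a$, and $B_i$ reads $\beta_i$.
- $X_1$ is a fair coin, whatever the value of $U$.
- $X_2$ is binary. For both values of $X_1$, the probability of $X_2=1$ ranges over $[\frac1{2\Lambda},\frac12]$.
- $X_3$ takes values in $\{1,2,3\}$. It is uniform if $X_2=0$. If $X_2=1$, state $3$ has probability $\frac23$ and the other two each have probability at least $\frac1{6\Lambda}$.
- $G_a$ is binary. It equals $1$ with probability $\frac34$ if $X_3=3-a$, and with probability $\frac14$ otherwise.

Only $X_2$ and $X_3$ have imprecise local models. By R1, $Y$ has the precise marginal $q$.

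### 4.3 The updated model

Informally, J1 forces the posterior mean of $\varphi(U)$ into $E\times\{0\}$ after observing $(X_2,X_3)=(1,1)$, and into $\{0\}\times E$ after observing $(1,2)$. The judgements J2 then turn into the equations (3).

**Proposition 5.** *The natural extension for CI, J1 and J2 satisfies*
$$K_\infty(Y\mid X_2=1)\subseteq\eta(\Gamma^\circ).$$
*Equality holds if $\|g\|_1\le R$ for all $g\in\Gamma$ and $\Gamma^\circ\subseteq\Pi$.*

This leads to our main result.

**Theorem 6.** *Let $\underline P$ be a coherent lower prevision on a finite set with at least two elements. Suppose that every element has positive lower probability, and that $\underline P(f)<\overline P(f)$ for every non-constant gamble $f$. The following are equivalent.*

1. *$\underline P$ is lower semicomputable.*
2. *$\underline P$ is an updated model for a node in the natural extension of some imprecise Markov tree with finitely many additional judgements.*
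3. *$\underline P$ is the updated model for $Y$ given $X_2=1$ in the natural extension of $T^*$ with J1 and J2, for some local models that are precise except at $X_2$ and $X_3$.*

The positivity condition is necessary, because the local models are strictly positive. The second condition cannot simply be dropped either: the credal set in (3) always contains a rational mass function, which comes from a Bayesian net.

For a binary target, an interval $[q_-,q_+]$ with $0<q_-<q_+<1$ therefore occurs exactly when $q_-$ and $1-q_+$ are limits of computable non-decreasing rational sequences. For instance, Chaitin's halting probability is an updated lower probability in a fourteen-node tree with rational parameters.

## 5. An example involving dilation

Do the added judgements remove the dilation of $Y$ by $X_2$?

**Theorem 7.** *Fix rationals $0<q_-<q_0<q_+<1$. There are fixed finite state spaces for $T^*$, with $Y$ binary, and an algorithm that turns a Turing machine into local models with the following properties. The event $Y=1$ has the precise prior probability $q_0$. In the natural extension for CI, J1 and J2, its probability interval given $X_2=1$ is*
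$$\begin{cases}\{q_0\}&\text{if the machine halts,}\\ [q_-,q_+]&\text{if it does not.}\end{cases}$$

Since the prior is precise, in the second case the interval given $X_2=0$ also extends to both sides of $q_0$. So $X_2$ strictly dilates the event if and only if the machine does not halt, and **dilation is undecidable**.

Taking $q_-$ close to $0$ and $q_0$ close to $1$ shows that **no algorithm approximates the updated lower probability within a fixed error below $1/2$**. This is optimal, since the constant answer $1/2$ has error at most $1/2$.

For the same local models without J1 and J2, the algorithm of [7] applies. Under strong independence, $Y$ is independent of $X_2$, and the answer is always $q_0$.

## 6. Judgements without a tree

For general assessments we need fewer judgements and no non-degeneracy conditions. The negative result also extends to the symmetric notion of *epistemic independence*, meaning irrelevance in both directions.

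**Theorem 8.**

- **(a)** *A coherent lower prevision on a finite set is a marginal of the natural extension of an assessment if and only if it is lower semicomputable. Four variables $X,B,B',Y$ and the two unconditional judgements $(X\to B)$ and $(X\to B')$ always suffice.*
- **(b)** *Consistency is undecidable for three variables with fixed finite state spaces and these two judgements. The same holds for three variables and a single judgement $(X\to B\mid C)$ with $C$ binary.*
- **(c)** *The alternative in Theorem 7 can be realised for the marginal of $Y$ by consistent assessments on four variables with fixed state spaces, whose only judgements are that $X$ is epistemically independent of $B$, and of $B'$.*

The numbers of judgements in (a) and (b) are optimal.

**Proposition 9.** *For an assessment with one unconditional judgement, consistency is decidable. If it is consistent, its natural extension is an effectively computable semi-algebraic set.*

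## 7. Conclusions

An imprecise Markov tree with a few added separation judgements can encode an arbitrary computation in the updated model of one node. Hence there is no general inference algorithm, exact or approximate, for finite assessments involving epistemic irrelevance or independence. Algorithms such as those in [3, 6, 7] have to depend on the particular form of their judgements. The iteration (2) always gives safe bounds that converge, but there is no computable rule for when they are close to the limit.

Two questions remain open. Our state spaces are fixed but very large, and we do not know how small they can be made. Also, our construction imposes only some separation judgements. We do not know whether the natural extension is always computable when all separations of a tree are imposed. Cozman's strong Markov condition [5] does restore all of them, but it goes further and leads back to strong independence.

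## Appendix A. Proofs

### Proof of Lemma 1

Fix $x_C$ and a gamble $f$ of $X_O$, and let $\mu=\underline P(f\mid x_C)$. The inclusions give $\underline P(f\mid x_I,x_C)\ge\mu$ for all $x_I$.

Choose $p\in K$ with $p(f\mid x_C)=\mu$. Then $\mu$ is an average, with positive weights, of the numbers $p(f\mid x_I,x_C)\ge\mu$. So they all equal $\mu$, and $\underline P(f\mid x_I,x_C)=\mu$. Credal sets with the same lower prevision coincide. ∎

### Proof of Proposition 2

Suppose $K_n$ is a rational polytope. Condition (2) says that the vector $(p(x_O,x_I,x_C))_{x_O}$ lies in the cone generated by the vectors $(p'(x_O,x_C))_{x_O}$, where $p'$ ranges over the vertices of $K_n$. So $K_{n+1}$ is a rational polytope that can be computed from $K_n$.

By induction, every model lies in every $K_n$. In particular, there is no model if some $K_n$ is empty.

Otherwise $K_\infty$ is a credal set, by compactness. Fix $p\in K_\infty$, a judgement, and values $x_I,x_C$. For every $n$ there is $p_n\in K_n$ with $p_n(X_O\mid x_C)=p(X_O\mid x_I,x_C)$. Any limit point of the $p_n$ lies in $K_\infty$ and satisfies the same equality. By Lemma 1, $K_\infty$ is a model.

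Finally, for rational $f$, the minimum of $p(f\mid A)$ over $K_n$ is attained at a vertex, so it is a computable rational number. By compactness, these minima increase to the minimum over $K_\infty$. The latter is positive if and only if one of them is. ∎

### Proof of Proposition 3

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [11], with $0\in\mathbb N$.

> For every computably enumerable $A\subseteq\mathbb N^j$, one can construct an integer polynomial $\Phi$ such that $x\in A$ if and only if $\Phi(x,n')=0$ for some tuple $n'$ of natural numbers.

**Step 1: parametrising $\Gamma$.** Apply this theorem to the set of $(n_0,n^+,n^-)\in\mathbb N\times\mathbb N^d\times\mathbb N^d$ with $(n^+-n^-)/(1+n_0)\in\Gamma$. Write $n=(n_0,n^+,n^-,n')\in\mathbb N^\nu$, and let $|\cdot|$ denote the sum of the entries of a tuple. For a polynomial $\psi$, let $\|\psi\|$ be the sum of the absolute values of its coefficients.

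Define polynomials $c=(c_1,\dots,c_d)$ and $c_0$ by
$$c(n)=\gamma\,(n^+-n^-),\qquad c_0(n)=\gamma\bigl(1+n_0+\Phi(n)^2(|n^+|+|n^-|)\bigr).$$
Here $\gamma>0$ is rational and so small that $\sum_{j=1}^d\|c_j\|\le\frac12$ and $\|c_0\|\le\frac1{2R}$.

Put $g_n=c(n)/c_0(n)$. Every element of $\Gamma$ is some $g_n$. If $\Phi(n)=0$ then $g_n\in\Gamma$, and otherwise $\|g_n\|_1\le1$.

Let $\Delta$ bound the degrees of $c_0,\dots,c_d$. Let $\mathcal P$ be the space of real polynomials of degree at most $\Delta$ in $t_1,\dots,t_\nu$, and put $\lambda=2^\Delta$. Shifting one variable by $1$ multiplies the norm of $\psi\in\mathcal P$ by at most $\lambda$. Hence
$$\lambda^{-|n|}|\psi(n)|\le\|\psi\|\qquad(n\in\mathbb N^\nu). \tag{5}$$
In particular, $\theta_n=\lambda^{-|n|}c_0(n)$ lies in $(0,1]$. For $\psi=y\cdot c-\rho c_0$, we have
$$\rho+\lambda^{-|n|}\psi(n)=(1-\theta_n)\rho+\theta_n\,g_n\cdot y. \tag{6}$$

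**Step 2: the system.** Let $V=\mathbb R\times\mathcal P$, with elements $v=(\rho,\psi)$ and norm $|\rho|+\|\psi\|$. Define linear maps $M_j:\mathbb R^d\times V\to V$ by
$$\begin{aligned}
M_1(y,v)&=\bigl(\rho,\ \lambda^{-1}\psi(t_1+1,t_2,\dots,t_\nu)\bigr),\\
M_2(y,v)&=\bigl(\rho,\ \psi(t_\nu,t_1,\dots,t_{\nu-1})\bigr),\\
M_3(y,v)&=\bigl(\rho',\ y\cdot c-\rho'c_0\bigr),\quad\text{where }\rho'=\rho+\psi(0).
\end{aligned}$$

Put $k=2R+4$. Let $E$ be the space of tuples $z=(y,v,(v_{j,l}))$, with $y\in\mathbb R^d$ and $v,v_{j,l}\in V$ for $1\le j\le3$ and $1\le l\le k$, such that
$$\frac1k\sum_{l=1}^kv_{j,l}=M_j(y,v),\qquad j=1,2,3. \tag{7}$$
As coordinates on $E$, take those of $y$, $v$ and the $v_{j,l}$ with $l<k$, using the monomial basis of $\mathcal P$. Let $\rho(z)$ be the first coordinate of $v$.

Let $\sigma:E\to E$ shift the index $l$ cyclically. Put $\tau_0z=(y,v)$ and $\tau_jz=(y,v_{j,1})$. The system (3) is
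$$\tau_j(Z)=\tau_0(Z)\quad(j=1,2,3),\qquad \sigma(Z)=Z.$$

**Step 3: proof of L1.** The set $\Sigma=\tau_0(Z)$ is convex. For $z\in Z$, all cyclic shifts of $z$ lie in $Z$, so all pairs $(y,v_{j,l})$ lie in $\Sigma$. By (7), so does $(y,M_j(y,v))$.

Fix $y\in y(Z)$. We have just seen that the fibre $\Sigma_y=\{v:(y,v)\in\Sigma\}$ is invariant under the three maps $M_j(y,\cdot)$. It is non-empty, and $\rho\le1$ on it. Applying $M_3$ shows that it contains a point of the form $(\rho,y\cdot c-\rho c_0)$.

Fix $n\in\mathbb N^\nu$. For each entry of $n$ in turn, apply $M_1$ that many times and then $M_2$ once. The combined effect is
$$(\rho,\psi)\mapsto\bigl(\rho,\lambda^{-|n|}\psi(\cdot+n)\bigr).$$
Now apply $M_3$. By (6), we obtain a point of the same form as before, with $\rho$ replaced by $(1-\theta_n)\rho+\theta_n\,g_n\cdot y$.

Under repetition, $\rho$ converges to $g_n\cdot y$. Hence $g_n\cdot y\le1$ for every $n$, and $y\in\Gamma^\circ$.

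**Step 4: proof of L2.** For $y\in D$, Step 1 and the hypotheses give $g_n\cdot y\in[-R,1]$ for all $n$. Consider the compact convex set
$$\mathcal S=\bigl\{(\rho,\psi):\ \|\psi\|\le1,\ \ \rho\in[-R,1],\ \ \rho+\lambda^{-|n|}\psi(n)\in[-R,1]\text{ for all }n\bigr\}.$$
By (5), it contains the unit ball of $V$. Its elements have norm at most $R+1$.

The set $\mathcal S$ is invariant under $M_1$ and $M_2$, because these do not increase $\|\psi\|$, and they only shift or permute the argument $n$ in the last condition. It is also invariant under $M_3(y,\cdot)$ for $y\in D$. Indeed, $\rho'\in[-R,1]$ by the condition for $n=0$. The new polynomial has norm at most $\frac12+\frac R{2R}=1$, and (6) gives the remaining conditions.

Let
$$Z=\{z\in E:\ y\in D,\ \text{and } v\text{ and all }v_{j,l}\text{ lie in }\mathcal S\}.$$
This set is compact and convex, lies in $[-R,1]^N$, and contains $0$ if $D$ does. Clearly $\sigma(Z)=Z$. The choice $v_{j,l}=M_j(y,v)$ shows that $\tau_0(Z)=D\times\mathcal S$.

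It remains to show that $\tau_j(Z)\supseteq D\times\mathcal S$. Given $(y,v^*)\in D\times\mathcal S$, let $b_j=M_j(y,0)$, which has norm at most $\frac12$. Put
$$v=0,\qquad v_{j,1}=v^*,\qquad v_{j,l}=b_j+\frac{b_j-v^*}{k-1}\quad(l\ge2).$$
Then (7) holds. For $l\ge2$, the norm of $v_{j,l}$ is at most $\frac12+\frac{R+3/2}{2R+3}=1$, so $v_{j,l}\in\mathcal S$. This point therefore lies in $Z$, and $\tau_j$ maps it to $(y,v^*)$.

**Step 5: proof of L3.** Use a single polynomial $\Phi$ with $e$ as an additional parameter. Then $\nu$ and $\Delta$ can be chosen independently of $e$, and all the rational data can be computed from $e$. ∎

### Proof of Lemma 4

Write $\hat y=y\circ\beta_0$ and $\hat\rho=\rho\circ\beta_0$. Choose a rational $\xi\in E\times E$ with $\hat y(\xi)=0$ and $\hat\rho(\xi)=1$. Choose a rational $\delta>0$ such that $\eta$ is strictly positive on $(1+2\delta)\Pi$.

Let $\mathcal V$ consist of the points $(z,0)$ and $(0,z)$ with $z$ a vertex of $\Pi_E$, and let $\mathcal U=\mathcal V\cup\{+,-\}$. Define weights $w$ and the map $\varphi$ by
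$$\begin{aligned}
w(u)&=1, & \varphi(u)&=u+2\delta(u-\xi)\quad(u\in\mathcal V),\\
w(+)&=\delta, & \varphi(+)&=2\xi,\\
w(-)&=L, & \varphi(-)&=-\tfrac1L\Bigl(2\delta\xi+\sum_{u\in\mathcal V}\varphi(u)\Bigr).
\end{aligned}$$
Here $L$ is an integer so large that $\hat y(\varphi(-))\in\Pi$ and $\hat\rho(\varphi(-))\le1$. Let $W=\sum_uw(u)$, $\pi=w/W$ and $\Lambda=1+W/\delta$. Then R1 holds by construction.

For $u\in\mathcal V$, we have $\hat\rho(\varphi(u))-1=(1+2\delta)(\hat\rho(u)-1)\le0$. So $+$ is the only state where $\hat\rho\circ\varphi$ exceeds $1$, and there it equals $2$. Therefore
$$\begin{aligned}
\sum_uw(u)\ell(u)\bigl(\hat\rho(\varphi(u))-1\bigr)
&=-W+\sum_uw(u)(\ell(u)-1)\bigl(\hat\rho(\varphi(u))-1\bigr)\\
&\le-W+\delta(\Lambda-1)=0,
\end{aligned}$$
which is R2.

For $u\in\mathcal V$, let $\ell_u$ equal $\Lambda$ on $\{u,+\}$ and $1$ elsewhere. Then
$$\begin{aligned}
\sum w\ell_u\varphi&=(\Lambda-1)(\varphi(u)+2\delta\xi)=(\Lambda-1)(1+2\delta)\,u,\\
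\sum w\ell_u&=W+(\Lambda-1)(1+\delta)=(\Lambda-1)(1+2\delta).
\end{aligned}$$
So $h(\ell_u)=u$. The denominators do not depend on $u$, so convex combinations of the $\ell_u$ yield the whole convex hull of $\mathcal V$. This proves R3. ∎

### Proof of Proposition 5

**Step 1: the polytope $K_0$.** By the chain rule, $K_0$ consists exactly of the mass functions
$$p=\pi(u)\cdot\tfrac12\cdot r(x_2,x_3\mid u,x_1)\cdot\prod_{\text{leaves }s}p(x_s\mid x_{m(s)}). \tag{8}$$
The leaf factors are the prescribed ones. For each $(u,x_1)$ separately, $r(\cdot\mid u,x_1)$ is any mass function whose $X_2$-marginal and $X_3$-conditionals lie in the local sets.

For $p\in K_0$, a value $x$ of $X_1$ and $a=1,2$, define
$$\begin{aligned}
h_a(p,x)&=p\bigl(\varphi(U)\mid X_1=x,\,X_2=1,\,X_3=a\bigr),\\
\bar h(p,x)&=p\bigl(\varphi(U)\mid X_1=x,\,X_2=1\bigr).
\end{aligned}$$
Given $X_2=1$, the event $X_3=3$ has probability $\frac23$ for every $u$. Conditioning on it leaves $\bar h$ unchanged, and hence
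$$\bar h(p,x)\text{ is a convex combination of }h_1(p,x)\text{ and }h_2(p,x). \tag{9}$$
Moreover, $\bar h(p,x)=h(\ell)$ for $\ell(u)=2\Lambda\,p(X_2=1\mid u,x)\in[1,\Lambda]$. So R2 gives
$$\rho(\beta_0\bar h(p,x))\le1. \tag{10}$$
Since $\eta$ is affine, we also have
$$p(Y\mid X_1=x,X_2=1)=\eta\bigl(y(\beta_0\bar h(p,x))\bigr). \tag{11}$$

**Step 2: the meaning of J1 and J2.** Let $K\subseteq K_0$ be a credal set. The local model for $X_3$ gives
$$p(X_3=3-a\mid u,x)=\tfrac13-r(1,a\mid u,x),$$
and therefore $p(G_a=1\mid u,x)=\frac5{12}-\frac12r(1,a\mid u,x)$.

Given $X_1=x$, the mean of $\varphi(U)$ is $0$. So its mean given $X_1=x$ and either value of $G_a$ is a non-zero multiple of $h_a(p,x)$. Also, $K(F_a\mid X_1=x)=\{\iota(0)\}$. Thus $K$ satisfies J1 if and only if $\kappa_ah_a$ vanishes throughout, that is,
$$h_1(p,x)\in E\times\{0\}\ \text{ and }\ h_2(p,x)\in\{0\}\times E\quad\text{for all }p\in K\text{ and all }x. \tag{12}$$

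Given $X_1=x$ and $X_2=0$, the variable $X_3$ is independent of $U$, so J2 imposes nothing in this case. The case $X_2=1$, $X_3=3$ imposes nothing either. Thus $K$ satisfies J2 if and only if, for all $x$ and $i=0,\dots,4$,
$$\{\beta_ih_1(p,x):p\in K\}=\{\beta_ih_2(p,x):p\in K\}=\{\beta_i\bar h(p,x):p\in K\}. \tag{13}$$

**Step 3: the inclusion.** Take $K=K_\infty$ and fix $x$. By (12), the ranges of $h_1(\cdot,x)$ and $h_2(\cdot,x)$ are $Z\times\{0\}$ and $\{0\}\times Z'$, for convex sets $Z,Z'\subseteq E$.

For $i=0$, (13) says that
$$Z=Z'=\{\beta_0\bar h(p,x):p\in K\}.$$
For $i=1,\dots,4$, it then says that $Z$ solves (3). By (10), $\rho\le1$ on $Z$. Now L1 and (11) give $K(Y\mid X_1=x,X_2=1)\subseteq\eta(\Gamma^\circ)$. The right-hand side is convex, so averaging over $x$ proves the inclusion.

**Step 4: equality.** Under the additional hypotheses, L2 with $D=\Gamma^\circ$ gives a compact convex solution $Z\subseteq\Pi_E$ with $0\in Z$ and $y(Z)=\Gamma^\circ$. Define
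$$K=\{p\in K_0:\ h_1(p,x)\in Z\times\{0\}\text{ and }h_2(p,x)\in\{0\}\times Z\text{ for both }x\}.$$
This set is closed and convex. It contains every Bayesian net with parameters in the local sets, because $h_1=h_2=0$ for these. We show that $K$ is a model.

Given $z,z'\in Z$, use R3 to choose $\ell_1$ and $\ell_2$ with $h(\ell_1)=(z,0)$ and $h(\ell_2)=(0,z')$. Set
$$p(X_2=1\mid u,x)=\frac{\ell_1(u)+\ell_2(u)}{4\Lambda},\qquad p(X_3=a\mid u,x,X_2=1)=\frac{\ell_a(u)}{3(\ell_1(u)+\ell_2(u))}.$$
These values respect the local models, and they give $r(1,a\mid u,x)=\ell_a(u)/(12\Lambda)$. So they define an element $p_{z,z'}\in K$ with $h_1=(z,0)$ and $h_2=(0,z')$ for both $x$.

*J1* holds by (12).

*J2.* The first two sets in (13) are $\alpha_i(Z)$ and $\alpha_i'(Z)$, which are equal and convex. By (9), they contain the third. Conversely, given $z\in Z$, choose $z'\in Z$ with $\alpha_i'z'=\alpha_iz$. Then (9) gives $\beta_i\bar h(p_{z,z'},x)=\alpha_iz$. So (13) holds.

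*CI.* At the nodes $U$ and $X_3$, every mass function (8) satisfies the corresponding stochastic independences, so CI holds there. At $X_1$ and $X_2$, the conditional distribution of the descendants given all other variables is determined by a single $r(\cdot\mid u,x_1)$. Consider the Bayesian net that uses this same $r$ for all values of $U$ and $X_1$. It lies in $K$, and it produces that distribution given only the value of the node in question. Lemma 1 gives CI.

Hence $K\subseteq K_\infty$. By (9) and (11), $p_{z,z}(Y\mid X_2=1)=\eta(y(z))$ for every $z\in Z$. This proves equality. ∎

### Proof of Theorem 6

Statement 3 trivially implies 2, and 2 implies 1 by Proposition 2.

Assume 1, and let $\mathcal M$ be the credal set of $\underline P$. By hypothesis, its elements are strictly positive and it has non-empty interior in the simplex. Choose a rational $q$ in this interior, and put $D=\eta^{-1}(\mathcal M)$. Choose a rational polytope $\Pi$ with $D\subseteq\Pi\subseteq[-1,1]^d$ on which $\eta$ is strictly positive. Let
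$$\Gamma=\Bigl\{g\in\mathbb Q^d:\max_{y\in D}g\cdot y<1\Bigr\}.$$

For rational $g$, the number $1-g\cdot y$ is the expectation under $\eta(y)$ of a rational gamble $f_g$ that can be computed from $g$. Since $g\in\Gamma$ if and only if $\underline P(f_g)>0$, the set $\Gamma$ is computably enumerable. It is bounded because $0$ is interior to $D$, so we can choose $R$ with $\|g\|_1\le R$ on $\Gamma$.

Clearly $D\subseteq\Gamma^\circ$. If $y_0\notin D$, strict separation and $0\in D$ give a vector $g$ with $\max_{y\in D}g\cdot y<1<g\cdot y_0$. A small perturbation makes $g$ rational. So $\Gamma^\circ=D$, and Proposition 5 gives $K_\infty(Y\mid X_2=1)=\mathcal M$. ∎

### Proof of Theorem 7

Take $d=1$, $q=(1-q_0,q_0)$ and $\Pi=[q_--q_0,\ q_+-q_0]$. For the machine with index $e$, let
$$\Gamma_e=\begin{cases}\mathbb Q&\text{if it halts,}\\[2pt] \bigl\{\frac1{q_--q_0},\ \frac1{q_+-q_0}\bigr\}&\text{otherwise.}\end{cases}$$
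This family is uniformly computably enumerable. Let the integer $R$ bound the absolute values of the two displayed numbers. By L3 and Lemma 4, the local models of Section 4.2 can be computed from $e$, and their state spaces do not depend on $e$.

If the machine halts, then $\Gamma_e^\circ=\{0\}$. The inclusion in Proposition 5 does not require $\Gamma_e$ to be bounded, so the non-empty updated credal set is $\{q\}$.

If it does not halt, then $\Gamma_e^\circ=\Pi$, and the equality in Proposition 5 gives the interval $[q_-,q_+]$. ∎

### Proof of Theorem 8

Start from the data of Proposition 3 and a rational affine map $\chi$ from $\mathbb R^d$ to vectors indexed by the values of $Y$. Let $X$ take values in $\{0,\dots,4\}$, and let $B$ and $B'$ each have $N+1$ states. Use the map (4) with $n=N$, and with $\epsilon$ so small that all entries of $(N+1)\iota(z)$ lie in $[\frac23,\frac43]$ for $z\in[-R,1]^N$.

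Let $K_0$ consist of all $p$ such that, for $i=0,\dots,4$, we have $p(X=i)\ge\frac1{10}$ and there are $z_i,z_i'\in[-R,1]^N$ with
$$p(B\mid i)=\iota(z_i),\qquad p(B'\mid i)=\iota(z_i'),\qquad \alpha_iz_i=\alpha_i'z_i',\qquad p(Y\mid i)=\chi(y(z_i)).$$
The points $z_i$ and $z_i'$ are affine functions of $p(\cdot\mid i)$. After multiplication by $p(X=i)$, all conditions become linear, so $K_0$ is a rational polytope.

*Claim 1: every model $K$ of $(X\to B)$ and $(X\to B')$ has $K(Y)\subseteq\chi(\Gamma^\circ)$.*

Put $Z=\iota^{-1}(K(B))$ and $Z'=\iota^{-1}(K(B'))$. The judgements say that, for each $i$, the points $z_i$ and $z_i'$ range over exactly $Z$ and $Z'$ as $p$ ranges over $K$. Hence $\alpha_i(Z)=\alpha_i'(Z')$ for $i=0,\dots,4$. So $Z=Z'$ is a convex solution of (3) with $\rho\le1$, and L1 proves the claim.

*Claim 2: if $D$ satisfies the hypotheses of L2 and $\chi(D)$ consists of mass functions, there is a model $K$ with $K(Y)\supseteq\chi(D)$. If $0\in D$, it also satisfies $(B\to X)$ and $(B'\to X)$.*

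Take $Z$ from L2. Let $K$ consist of those $p\in K_0$ for which all $z_i$ and $z_i'$ lie in $Z$, and all $p(X=i\mid b)$ and $p(X=i\mid b')$ are at least $\frac1{10}$. This set is closed and convex.

Given $z\in Z$, put $z_i=z$ and choose $z_i'\in Z$ with $\alpha_i'z_i'=\alpha_iz$. Let $X$ be uniform, and let $B$, $B'$ and $Y$ be independent given $X$, with the prescribed conditionals. Each probability $p(X=i\mid b)$ or $p(X=i\mid b')$ is then at least
$$\frac{2/3}{2/3+4\cdot4/3}=\frac19,$$
so this mass function lies in $K$. Hence $K(B)\supseteq\iota(Z)$ and $K(Y)\supseteq\chi(D)$. Exchanging the roles of $z_i$ and $z_i'$ gives $K(B')\supseteq\iota(Z)$. By Lemma 1, $K$ is a model.

If $0\in D$, we may also take all $z_i=z_i'=0$, with any marginal for $X$ whose entries are at least $\frac1{10}$. So $K(X)$ contains all such marginals, and Lemma 1 gives the two reverse judgements. This proves the claim.

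**(a)** Necessity is Proposition 2. For sufficiency, let $\mathcal M$ be the credal set of a lower semicomputable $\underline P$ on $d$ points. Take $\chi$ to be the identity, $R=2d$, $D=\mathcal M$, and
$$\Gamma=\{g\in\mathbb Q^d\cap[0,2]^d:\underline P(1-g)>0\}.$$
This set is computably enumerable, and $\mathcal M\subseteq\Gamma^\circ$.

For a mass function $y\notin\mathcal M$, separation gives a rational gamble $f$ with $\overline P(f)<0<f\cdot y$. We may scale it so that $|f|\le1$. Then $g=1+f$ lies in $\Gamma$ and $g\cdot y>1$. So the mass functions in $\Gamma^\circ$ are exactly those in $\mathcal M$, and the two claims give $K_\infty(Y)=\mathcal M$.

**(b)** Take $d=1$, $R=2$ and $\chi$ the identity. Then $Y$ has a single value and can be dropped, while we keep the resulting constraints $y(z_i)=1$. Let $\Gamma_e=\{2\}$ if machine $e$ halts, and $\Gamma_e=\emptyset$ otherwise.

In the first case $1\notin\Gamma_e^\circ$, so Claim 1 excludes any model. In the second case, Claim 2 with $D=\{1\}$ provides one. The state spaces are fixed by L3.

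For a single conditional judgement, replace $B'$ by a binary variable $C$ that is required to be uniform given each value of $X$. Define $z_i$ and $z_i'$ through
$$p(B\mid i,C=0)=\iota(z_i),\qquad p(B\mid i,C=1)=\iota(z_i').$$
The same argument applies, with $K(B\mid C=0)$ and $K(B\mid C=1)$ in place of $K(B)$ and $K(B')$. The bounds on the posteriors of $X$ are not needed here and can be omitted.

**(c)** Use $\chi=\eta$ and the data from the proof of Theorem 7, and impose all four judgements. A product mass function in $K_0$ with all $z_i=z_i'=0$ is a model by itself, so the assessment is consistent. If the machine halts, Claim 1 gives $K_\infty(Y)=\{q\}$. Otherwise, the two claims with $D=\Pi$ give $K_\infty(Y)=\eta(\Pi)$. ∎

### Proof of Proposition 9

Let the judgement be $(X_I\to X_O)$. Let $\mathcal I$ be the compact set of those $p\in K_0$ under which $X_I$ and $X_O$ are stochastically independent. Let $H$ be the convex hull of their $X_O$-marginals, and put
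$$K^*=\{p\in K_0:p(X_O\mid x_I)\in H\text{ for all }x_I\}.$$
This set is closed and convex, and it contains $\mathcal I$. So $K^*(X_O)\supseteq H$, and by Lemma 1, $K^*$ is a model whenever it is non-empty.

Conversely, let $K$ be a model, and let $p(X_O)$, with $p\in K$, be an extreme point of $K(X_O)$. It is a mixture with positive weights of the conditionals $p(X_O\mid x_I)\in K(X_O)$. These therefore all coincide, and $p\in\mathcal I$. Hence $K(X_O)\subseteq H$ and $K\subseteq K^*$.

By Carathéodory's theorem, $K^*$ has an explicit first-order definition over the ordered field of real numbers. Tarski's effective quantifier elimination [14] turns this into a semi-algebraic description and decides whether $K^*$ is empty. ∎
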